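# Lag Blocks Protect the Group Gaussian Mirror from Spurious Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Gaussian Mirror (GGM) selects time series by testing blocks of $m$ lags. Its guarantee requires errors that are white or have a known covariance. We ask what its unadjusted least-squares version does under serial correlation, and find that the lag block itself can protect it. For $p\to\infty$ series and $n\gg p$ observations, the false discovery proportion (FDP) is governed by the top eigenvalues of two $m\times m$ matrices. For AR(1) covariates with coefficient $\rho$ and AR(1) errors with coefficient $\phi$, the protective ordering of these eigenvalues holds for every $m\ge2$ when $\phi<2\rho/(1+\rho^2)$, and this bound is sharp. The protection survives when covariates and errors are random walks. There, with sparse signals and level $q\le1/3$, the FDP tends to one for $m\le2$ and to zero for $m\ge3$. For $m\ge4$, the false discovery rate is asymptotically controlled at every level and every signal density, and four cannot be replaced by three. Benjamini–Hochberg selection from partial $F$-tests on the same regression has FDP tending to one under sparse signals, for every $m$.

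## 1 Introduction

Mirror methods control the false discovery rate (FDR) by using large negative scores to estimate the number of large positive null scores [2, 3, 4]. Han, Chen and Fu [1] extend the Gaussian Mirror [2] to features represented by blocks of lags. They prove null symmetry under white Gaussian errors and handle a known error covariance by whitening. They also report, without an explanation, that ordinary least squares (OLS) holds up in simulations with autocorrelated errors.

That report is surprising. Persistent regressors combined with persistent errors are the standard cause of spurious significance. When both are random walks, the usual test statistics diverge [10, 11]. We therefore ask:

> When does the OLS Group Gaussian Mirror survive serial correlation, and can it survive a spurious regression between random walks?

The answer depends on the Euclidean norm in the block statistic. Least squares reports high precision for the sum of the lag coefficients and low precision for their alternating contrasts. Persistent errors make the first report too optimistic and can make the second pessimistic. An $F$-test divides by the reported variance, so it is driven by the optimistic direction. The Euclidean norm is driven by the direction of largest variance, where the mirror can overstate the noise.

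Existing guarantees do not cover this effect. Mirror theory assumes exact or asymptotic null symmetry [1, 2, 3], which fails here. Robust knockoff bounds [6] and Zhang's corrections [7] require information about the joint law of the signs. Time-series knockoffs [8] assume stationarity and approximately valid knockoff variables. Huang, Ing and Tsay [9] prove selection consistency for a unit-root response with stationary exogenous predictors, and leave the case of many unit-root predictors open. Lag augmentation [15] and rescaled $t$-statistics [13] repair individual tests by changing the regression or its standard errors. We leave the selection procedure unchanged.

We make three contributions. First, we give a spectral criterion that separates conservative behavior from complete failure (Theorem 1). Second, we find its sharp range for autoregressive data (Theorem 2). Third, we determine exactly how many lags are needed in a spurious regression (Theorem 3). To our knowledge, the last result is the first FDR guarantee for a regression in levels in which both the errors and a growing number of predictors have unit roots. All proofs are in Appendix A.

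**Notations:** $P_X$ projects onto the column space of $X$, $M_X=I-P_X$, and $H=M_{\mathbf 1}$. For a matrix, $\|\cdot\|$ is the operator norm. The null and relevant sets are $\mathcal S_0$ and $\mathcal S_1$, of sizes $p_0$ and $s$. Random limits are in probability, except that $\Rightarrow$ denotes convergence in law. "With high probability" means with probability tending to one. Constants $c,K>0$ may change between lines.

## 2 Background

### 2.1 Group Gaussian Mirror

Consider
$$y=\mu\mathbf 1+\sum_{j=1}^pX_j\beta_j+\varepsilon,\qquad (X_j)_{t\ell}=x_{j,t-\ell},\quad 1\le t\le n,\quad 0\le\ell<m .$$
Feature $j$ is null if $\beta_j=0$. All regressions include the intercept. Write $X=[X_1,\dots,X_p]$, and let $Z_j$ be independent $n\times m$ standard Gaussian matrices. The construction of [1] sets
$$R_j=M_{[\mathbf 1,X_{-j}]}X_j,\qquad Q_j=M_{[\mathbf 1,X]}Z_j,\qquad X_j^\pm=X_j\pm Q_j(Q_j^\top Q_j)^{-1/2}(R_j^\top R_j)^{1/2}.$$
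Regressing $y$ on $[\mathbf 1,X_{-j},X_j^+,X_j^-]$ gives coefficients $\hat\beta_j^\pm$ and the statistic
$$M_j=\operatorname{sign}\langle\hat\beta_j^+,\hat\beta_j^-\rangle\,\big(\|\hat\beta_j^+\|+\|\hat\beta_j^-\|\big).$$
At level $q\in(0,1)$, call $t>0$ *feasible* if $1+\#\{j:M_j\le-t\}\le q\,\#\{j:M_j\ge t\}$. GGM selects every $j$ such that $M_j\ge t$ for some feasible $t$. The FDP is the fraction of selected features that are null, with $0/0=0$, and the FDR is its expectation.

### 2.2 Time-Series Model

Throughout, $m$ and $q$ are fixed, $p_0\to\infty$, and $p/n\to0$. The covariates are $x_{\cdot,t}=C^{1/2}\xi_{\cdot,t}$. Here $\xi_1,\dots,\xi_p$ are i.i.d. centered Gaussian processes independent of $\varepsilon$, and $C$ is a correlation matrix with $\lambda_{\min}(C)\ge c_0>0$. This allows, for example, equicorrelated series.

Let $r$ be the OLS residual, $\nu=n-pm-1$, and $\hat\sigma^2=\|r\|^2/\nu$. Our benchmark, *partial-$F$ BH*, applies the Benjamini–Hochberg procedure to the usual $F$-tests of $\beta_j=0$.

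## 3 A Spectral Criterion for the Mirror

For $a,b\in\mathbb R^m$, define
$$\mathcal M(a,b)=\operatorname{sign}(\|a\|-\|b\|)\,\frac{\|a+b\|+\|a-b\|}{2}.$$
Whenever $\|a\|\ne\|b\|$,
$$\max(\|a\|^2,\|b\|^2)\le\mathcal M(a,b)^2\le\|a\|^2+\|b\|^2. \tag{1}$$

The following identity is the block form of a calculation familiar from the scalar mirror [2, 5].

**Proposition 1.** *Let $\hat\beta_j$ be the OLS coefficient of $X_j$. Then $M_j=\mathcal M(\hat\beta_j,b_j)$ with $b_j=\|r\|(R_j^\top R_j)^{-1/2}u_j$. The $u_j$ are i.i.d., independent of the data, and distributed as the first $m$ coordinates of a uniform unit vector in $\mathbb R^\nu$.*

Thus GGM compares an estimate with a decoy that has the estimate's *nominal* covariance. We describe the actual and nominal covariances by two limits. Let $X^0$ be the lag matrix of $\xi$, and let $U$ be the $p\times m$ matrix of slopes in the regression of $\varepsilon$ on $[\mathbf 1,X^0]$.

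**Condition L.** There are fixed $m\times m$ matrices $A\ne0$ and $B$, and a scale $\omega_n>0$ that may depend on $\varepsilon$, such that
$$\omega_n^2U^\top U/p\to A,\qquad \big\|\omega_n^2\hat\sigma^2(X^{0\top}HX^0)^{-1}-I_p\otimes B\big\|\to0 .$$

For independent $a\sim N(0,A)$ and $b\sim N(0,B)$, put
$$P_\pm(t)=\mathbb P\{\pm\mathcal M(a,b)\ge t\},\qquad \theta=\sup_{t>0}\frac{P_+(t)}{P_-(t)} .$$

**Theorem 1.** *Assume Condition L.*

1. *If $\|A\|<\|B\|$, then $\theta<\infty$ and GGM has $\mathrm{FDP}\le q\theta+o_p(1)$ for every sequence of coefficients. If also $s=o(p)$ and $q\theta<1$, then $\mathrm{FDP}\to0$.*
2. *If $P_-(t)/P_+(t)\to0$ as $t\to\infty$ and $s=o(p)$, then GGM has $\mathrm{FDP}\to1$ at every level. The tail condition holds whenever $\|A\|>\|B\|$.*
3. *If $v^\top Av>v^\top Bv$ for some $v$ and $s=o(p)$, then partial-$F$ BH has $\mathrm{FDP}\to1$ at every level.*

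The FDP is bounded, so each conclusion transfers to the FDR. Theorem 1 separates the two procedures. The $F$-test needs the nominal variance to be adequate in every direction. The mirror, at sufficiently small levels, needs only the largest nominal variance to exceed the largest actual variance.

## 4 Stationary Covariates

### 4.1 The Autoregressive Boundary

Suppose each $\xi_j$ is stationary with autocovariances $\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\lambda}f(\lambda)\,d\lambda$, where $f$ is continuous and positive.

**Proposition 2.** *Suppose that, for each lag $h$, the sample autocorrelation of $\varepsilon$ converges to $\int e^{ih\lambda}G(d\lambda)$, where $G$ is a fixed probability measure on the circle. Define*
$$\Gamma_{k\ell}=\frac1{2\pi}\int e^{i(k-\ell)\lambda}f\,d\lambda,\qquad \Omega_{k\ell}=\int e^{i(k-\ell)\lambda}f\,dG .$$
*Then Condition L holds with $\omega_n=n/\|H\varepsilon\|$, $A=\Gamma^{-1}\Omega\Gamma^{-1}$ and $B=\Gamma^{-1}$.*

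For $m\ge2$, let $L_\rho$ be the tridiagonal matrix with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. For an AR(1) process with unit innovation variance, $\Gamma^{-1}=L_\rho$.

**Theorem 2.** *Let the $\xi_j$ be AR(1) with coefficient $\rho\in(0,1)$, and let the sample autocorrelations of $\varepsilon$ converge to $\phi^{|h|}$ with $\phi\in(0,1)$. Put $\phi^*=2\rho/(1+\rho^2)$.*

1. *If $m=1$, then $\|A\|>\|B\|$.*
2. *If $\phi<\phi^*$, then $\|A\|<\|B\|$ for every $m\ge2$.*
3. *If $\phi>\phi^*$, then $\|A\|>\|B\|$ for $m=2$ and for all sufficiently large $m$.*
4. *For every $m$, there is a $v$ with $v^\top Av>v^\top Bv$.*

Since $\phi^*>\rho$, the protected range includes all errors that are no more persistent than the covariates. In that range, with sparse signals and small $q$, passing from one lag to two changes the limiting FDP from one to zero.

### 4.2 Comparison with the Reported Simulations

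The main linear experiment of [1] uses $m=5$, $\phi=0.5$ and $q=0.1$.

| $\rho$ | Eigenvalue ordering | OLS mirror FDR in Table 1 of [1] |
|---|---|---|
| 0.1 | $\Vert A\Vert>\Vert B\Vert$ | 0.077–0.135 |
| 0.5 | $\Vert A\Vert<\Vert B\Vert$ | 0.020–0.046 |
| 0.9 | $\Vert A\Vert<\Vert B\Vert$ | 0.019–0.026 |

The last two orderings follow from Theorem 2. For the first, representation (6) below gives $\|A\|\ge1.355$, while $\|B\|\le1.21$. The criterion thus picks out the rows in which the reported FDR is far below its target.

This comparison is only qualitative. Those experiments have $pm/n\ge0.6$, some use screening, and neither procedure shows the complete breakdown that occurs in our limit.

## 5 Random-Walk Covariates and Errors

Now let $\xi_0,\xi_1,\dots,\xi_p$ be independent random walks with standard Gaussian increments, and let
$$\varepsilon=\sigma\xi_0+\eta,\qquad \sigma>0,\qquad \|\eta\|^2=o_p(n^2/p). \tag{2}$$
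The term $\eta$ may depend on $\xi_0$, provided the pair is independent of the covariates. Taking $\eta=0$ gives the Granger–Newbold setting [10]. The Beveridge–Nelson decomposition shows that (2) also covers Gaussian ARIMA errors integrated of order one.

**Proposition 3.** *Under (2), Condition L holds with $\omega_n=2\sqrt p/\sigma$. For $m\ge2$,*
$$A=\operatorname{diag}(2,0,\dots,0,2),\qquad B=L_1 .$$
*For $m=1$, $A=4$ and $B=0$.*

Spurious regression therefore inflates only the first and last lag coefficients. The decoy covariance is the Laplacian of a path, with eigenvalues $2+2\cos(\pi k/m)$ for $1\le k\le m$. Its norm exceeds $\|A\|$ exactly when $m\ge3$.

Proposition 3 is not a limit of the stationary theory. Letting $\phi=\rho\uparrow1$ there gives $A=\operatorname{diag}(1,0,\dots,0,1)$ with the same $B$. The extra factor of two is why two lags no longer suffice.

**Proposition 4.** *For the matrices in Proposition 3:*

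1. *If $m\le2$, then $P_-(t)/P_+(t)\to0$ as $t\to\infty$.*
2. *If $m=3$, then $1<\theta<3$.*
3. *If $m\ge4$, then $\theta\le1$.*

**Theorem 3.** *Under (2), GGM has the following properties.*

1. *If $m\le2$ and $s=o(p)$, then $\mathrm{FDP}\to1$ at every level.*
2. *If $m=3$, then $\mathrm{FDP}\le3q+o_p(1)$. If also $s=o(p)$ and $q\le1/3$, then $\mathrm{FDP}\to0$. For each $q\le0.9$, some sequence of coefficients has a limiting FDP greater than $q$.*
3. *If $m\ge4$, then $\mathrm{FDP}\le q+o_p(1)$ for every level and every sequence of coefficients. If also $s=o(p)$, then $\mathrm{FDP}\to0$.*
4. *There is $K=K(m,c_0)$ such that, if $s\ge1/q$ and $\min_{j\in\mathcal S_1}\|\beta_j\|\ge K\sigma\sqrt{\log p/p}$, all relevant features are selected with high probability.*

*In contrast, if $s=o(p)$, partial-$F$ BH has $\mathrm{FDP}\to1$ for every $m$ and every level.*

Part 4 shows that error control is not obtained by making no discoveries. With at least four lags, GGM controls the FDR and recovers signals of vanishing size, although it never estimates the serial dependence.

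## 6 Conclusion and Limitations

The robustness observed in [1] has a structural source: the combination of lag blocks with a Euclidean mirror statistic. We have identified its sharp range for autoregressions and shown that it extends to spurious regression.

The results are asymptotic, and we ran no new simulations. They assume Gaussian covariates with separable dependence, exogenous errors, fixed $m$, and $p=o(n)$. They do not address screening or the neural procedure of [1]. In the stationary case we prove only that $\theta$ is finite, so the admissible levels $q<1/\theta$ are not given in closed form. The failure at $m=2$ in Theorem 3 comes from a logarithmic factor and may appear very slowly. Finally, when the errors are known to be a random walk, differencing is more efficient. Our result concerns the protection available without that knowledge.

## References

[1] J. Han, J. Chen and Y. Fu. Model-agnostic FDR control via Group Gaussian Mirror and Permutation SHAP. arXiv:2608.00989, 2026.

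[2] X. Xing, Z. Zhao and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *JASA*, 2023.

[3] C. Dai, B. Lin, X. Xing and J. S. Liu. False discovery rate control via data splitting. *JASA*, 2023.

[4] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.

[5] Z. T. Ke, J. S. Liu and Y. Ma. Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. *JMLR*, 2024.

[6] R. F. Barber, E. J. Candès and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.*, 2020.

[7] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

[8] C.-M. Chi, Y. Fan, C.-K. Ing and J. Lv. High-dimensional knockoffs inference for time series data. arXiv:2112.09851.

[9] S.-C. Huang, C.-K. Ing and R. S. Tsay. Model selection for unit-root time series with many predictors. arXiv:2505.04884.

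[10] C. W. J. Granger and P. Newbold. Spurious regressions in econometrics. *J. Econometrics*, 1974.

[11] P. C. B. Phillips. Understanding spurious regressions in econometrics. *J. Econometrics*, 1986.

[12] P. C. B. Phillips. New tools for understanding spurious regressions. *Econometrica*, 1998.

[13] Y. Sun. A convergent $t$-statistic in spurious regressions. *Econometric Theory*, 2004.

[14] C. A. Sims, J. H. Stock and M. W. Watson. Inference in linear time series models with some unit roots. *Econometrica*, 1990.

[15] J. L. Montiel Olea and M. Plagborg-Møller. Local projection inference is simpler and more robust than you think. *Econometrica*, 2021.

[16] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

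[18] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 1941.

## Appendix A: Proofs of Theorems and Propositions

We use the following standard Gaussian facts [17, 18].

- If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, an indicator of $g$ and an indicator of $g'$ have covariance at most $|\varrho|$ in absolute value (Gebelein).
- If $\mathcal G$ is a standard Gaussian matrix with $d$ columns and $D$ is fixed, then $\mathbb E\|D\mathcal G\|\le\|D\|_F+\sqrt d\,\|D\|$ (Chevet).
- A $4d\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt d/2$ with high probability.
- If $Y\in\mathbb R^n$ is centered Gaussian with covariance of bounded norm, then $\mathbb P(|\|Y\|^2-\mathbb E\|Y\|^2|>\delta n)\le2e^{-c\delta^2n}$ for $0<\delta\le1$ (Hanson–Wright).

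**Lemma 1.** *(a) If $T_n$ is conditionally $N(0,v_n)$ and $T_n\Rightarrow N(0,v)$, then $v_n\to v$.*

*(b) Let $Y$ be a random $p\times m$ matrix whose law is invariant under left multiplication by orthogonal matrices. On an extended probability space, $Y=\mathcal G(\mathcal G^\top\mathcal G)^{-1/2}(Y^\top Y)^{1/2}$, where $\mathcal G$ is standard Gaussian and independent of $Y^\top Y$.*

*(c) For such $Y$, the first row of $\sqrt p\,Y$ converges in law to $N(0,\Sigma)$ if and only if $Y^\top Y\to\Sigma$.*

*Proof.* In (a), $\mathbb Ee^{-t^2v_n/2}\to e^{-t^2v/2}$ for all $t$, so the continuity theorem for Laplace transforms applies. For (b), multiply a polar decomposition of $Y$ by an independent Haar matrix. For (c), fix $u$ and apply (b) to the vector $Yu$. Then $\sqrt p(Yu)_1$ has the law of $\|Yu\|\zeta(1+o_p(1))$, with $\zeta$ standard normal and independent of $\|Yu\|$. Use (a), polarization and the Cramér–Wold device. ∎

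### A.1 Proof of Proposition 1

Put $\widetilde Z_j=Q_j(Q_j^\top Q_j)^{-1/2}$ and $G_j=(R_j^\top R_j)^{1/2}$. We have
$$X_j^+\beta^++X_j^-\beta^-=X_j(\beta^++\beta^-)+\widetilde Z_jG_j(\beta^+-\beta^-).$$
The columns of $\widetilde Z_j$ are orthonormal and orthogonal to $[\mathbf 1,X]$. Hence $\hat\beta_j^\pm=(\hat\beta_j\pm b_j)/2$ with $b_j=G_j^{-1}\widetilde Z_j^\top r$. Given the data, the $\widetilde Z_j$ are independent uniform frames in the $\nu$-dimensional residual space, which contains $r$. The claim follows. ∎

### A.2 Proof of Theorem 1

Selection is invariant to a common scale, so we measure thresholds in terms of $\omega_nM_j$.

**Step 1: Representation.** Since $X=X^0(C^{1/2}\otimes I_m)$, the matrix of coefficient errors is $C^{-1/2}U$. The law of $\omega_nU$ is left-orthogonally invariant. Lemma 1 gives $\omega_nU=\mathcal G\Xi$ with $\Xi\to A^{1/2}$. Put
$$\kappa_j^2=(C^{-1})_{jj}\in[1,1/c_0],\qquad \varrho_{jk}=(C^{-1})_{jk}/(\kappa_j\kappa_k).$$
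Then $\sum_k\varrho_{jk}^2\le c_0^{-2}$, and
$$\omega_n(\hat\beta_j-\beta_j)=\kappa_j\Xi^\top g_j,\qquad g_j\sim N(0,I_m),\qquad \operatorname{Cov}(g_j,g_k)=\varrho_{jk}I_m. \tag{3}$$

The matrix $(R_j^\top R_j)^{-1}$ is the $j$th diagonal block of $(X^\top HX)^{-1}$. Condition L therefore gives $\omega_n^2\hat\sigma^2(R_j^\top R_j)^{-1}/\kappa_j^2\to B$, uniformly in $j$. Represent each uniform vector in Proposition 1 as a normalized Gaussian vector. The $p$ normalizing lengths are uniformly $(1+o_p(1))\sqrt\nu$, because $\log p=o(\nu)$. Thus
$$\omega_nb_j=\kappa_j\Xi_jh_j,\qquad \max_j\|\Xi_j-B^{1/2}\|\to0, \tag{4}$$
where the $h_j$ are i.i.d. standard Gaussian and independent of the $g_j$.

**Step 2: Bounded thresholds.** Define
$$V_\pm(t)=\#\{j\in\mathcal S_0:\pm\omega_nM_j\ge t\},\qquad \bar P_\pm(t)=p_0^{-1}\sum_{j\in\mathcal S_0}P_\pm(t/\kappa_j).$$
Let $M_j^*=\kappa_j\mathcal M(A^{1/2}g_j,B^{1/2}h_j)$. Since $A\ne0$, we have $\|a\|\ne\|b\|$ almost surely. Hence $\mathcal M$ is almost surely continuous at $(a,b)$ and, by homogeneity, $\mathcal M(a,b)$ has a continuous law. By (3) and (4), $\omega_nM_j-M_j^*\to0$ for null $j$, with probability bounds uniform in $j$.

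By Gebelein's inequality, the number of null $M_j^*$ in a fixed interval has variance at most $p_0+p_0^{3/2}/c_0$. Chebyshev's inequality, monotonicity and a finite grid now give
$$\sup_{t>0}\big|V_\pm(t)/p_0-\bar P_\pm(t)\big|\to0. \tag{5}$$

**Step 3: Large thresholds.** Suppose $\sigma_A:=\|A\|^{1/2}<\sigma_B:=\|B\|^{1/2}$. Choose $\delta\in(0,\sigma_B/2)$ so small that
$$\ell_+:=\frac2{(\sigma_A+\delta)^{-2}+(\sigma_B+\delta)^{-2}}<\ell_-:=(\sigma_B-2\delta)^2 .$$
Work on the high-probability event where $\|\Xi-A^{1/2}\|\le\delta$ and $\max_j\|\Xi_j-B^{1/2}\|\le\delta$.

If a null $j$ has $\omega_nM_j\ge t$, then $\|\Xi^\top g_j\|\ge\|\Xi_jh_j\|$, and (1) implies
$$\|g_j\|^2+\|h_j\|^2\ge t^2/(\kappa_j^2\ell_+).$$
Let $N_+(t)$ count the nulls satisfying this inequality.

Let $v$ be a top unit eigenvector of $B$, and let $N_-(t)$ count the nulls satisfying
$$\|g_j\|\le1,\qquad \|h_j-vv^\top h_j\|\le1,\qquad v^\top h_j\ge t/(\kappa_j\sqrt{\ell_-}).$$
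For large $t$, such a null has $\|\Xi_jh_j\|\ge(\sigma_B-2\delta)v^\top h_j\ge t/\kappa_j>\|\Xi^\top g_j\|$, so $\omega_nM_j\le-t$. Thus $V_+\le N_+$ and $V_-\ge N_-$ beyond a fixed threshold.

For an integer $k$, put $\mu_k=\mathbb EN_-(k+1)$. Since $\ell_+<\ell_-$, Gaussian tail bounds applied term by term give
$$\mathbb EN_+(k)\le Ke^{-ck^2}\mu_k .$$
Let $\pi_j$ be the probability of the two conditions on $h_j$ at threshold $k+1$. Then
$$\operatorname{Var}N_-(k+1)\le\mu_k+\sum_{i\ne j}\pi_i\pi_j|\varrho_{ij}|\le\mu_k+K\mu_k^{3/2}.$$

Markov's inequality bounds the probability of $N_+(k)>e^{-ck^2/2}\mu_k$ by $Ke^{-ck^2/2}$. The event $1+N_-(k+1)<e^{-ck^2/4}\mu_k$ is empty unless $\mu_k>e^{ck^2/4}$. In that case, for large $k$, Chebyshev's inequality bounds its probability by $Ke^{-ck^2/8}$. Summing over $k$ and using monotonicity on $[k,k+1]$ shows that for every $\epsilon>0$ there is a fixed $T$ with
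$$\limsup\ \mathbb P\Big(\sup_{t\ge T}\frac{V_+(t)}{1+V_-(t)}>\epsilon\Big)\le\epsilon. \tag{$*$}$$

The same two containments, applied to the single pair $(a,b)$, show that $P_-(t)>0$ and $P_+(t)/P_-(t)\to0$. Hence $\theta<\infty$. Exchanging $a$ and $b$ proves the last sentence of part 2.

**Step 4: Part 1.** If anything is selected, the selected set corresponds to a feasible threshold $\tau$, and
$$\mathrm{FDP}\le q\,\frac{V_+(\tau)}{1+V_-(\tau)} .$$
On $(0,T]$ we have $\bar P_+\le\theta\bar P_-$ and $\bar P_-\ge P_-(T)>0$. By (5), the ratio is at most $\theta+o_p(1)$ there. Together with $(*)$, this gives $\mathrm{FDP}\le q\theta+o_p(1)$.

If $s=o(p)$ and $q\theta<1$, then (5) gives $q(V_+(t)+s)<V_-(t)$ for all $t\le T$, with high probability. No such threshold is feasible, so $(*)$ yields $\mathrm{FDP}\to0$.

**Step 5: Parts 2 and 3.** In part 2, choose a fixed $t$ such that $P_-(u)\le qP_+(u)/2$ for all $u\ge t\sqrt{c_0}$. By (5), with high probability, $1+V_-(t)+s\le qV_+(t)$ and $V_+(t)\ge cp$. So $t$ is feasible, and $\mathrm{FDP}\ge1-s/(cp)\to1$.

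In part 3, choose $\gamma>1$ with $v^\top Av>\gamma\,v^\top Bv$. Cauchy–Schwarz gives
$$mF_j\ge\frac{(v^\top\hat\beta_j)^2}{\hat\sigma^2\,v^\top(R_j^\top R_j)^{-1}v}.$$
Arguing as in Step 2, the fraction of nulls with $mF_j\ge t$ is at least $\mathbb P(\gamma\chi_1^2\ge t)-o_p(1)$. The nominal $p$-value at $t$ tends to $\mathbb P(\chi_m^2\ge t)$, which is below $q\,\mathbb P(\gamma\chi_1^2\ge t)/2$ for a large fixed $t$. BH therefore rejects at least $cp$ hypotheses with high probability. At most $s=o(p)$ of them are relevant. ∎

### A.3 Proof of Proposition 2

For a unit vector $v\in\mathbb R^{pm}$, the series $X^0v$ is stationary Gaussian with spectral density at most $m\|f\|_\infty$. Also $\mathbb E\|HX^0v\|^2=n\,v^\top(I\otimes\Gamma)v+O(1)$. Hanson–Wright and a $1/4$-net of size at most $9^{pm}$ give
$$\|X^{0\top}HX^0/n-I_p\otimes\Gamma\|\to0. \tag{$**$}$$

Given $\varepsilon$, the vectors $X_j^{0\top}H\varepsilon/\|H\varepsilon\|$ are i.i.d. centered Gaussian. Their covariance is $\Omega$ with $G$ replaced by the normalized periodogram measure of $H\varepsilon$. That measure has the sample autocorrelations as Fourier coefficients, so it converges weakly to $G$. The covariance therefore converges to $\Omega$.

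By $(**)$, the fitted sum of squares of $H\varepsilon$ is $O_p(p/n)\|H\varepsilon\|^2$. Hence $\omega_n^2\hat\sigma^2/n\to1$, which gives the second limit in Condition L. The first follows from $(**)$ and the law of large numbers over $j$. Finally, $A\ne0$ because $\Omega_{11}=\int f\,dG>0$. ∎

### A.4 Proof of Theorem 2

Rescaling the covariates multiplies $A$ and $B$ by the same factor, so take unit innovation variance. For every $m$,
$$\frac{\Omega_{11}}{\Gamma_{11}}=\sum_{h\in\mathbb Z}(\rho\phi)^{|h|}>1 .$$
This proves part 1. It also proves part 4, with $v$ the first column of $\Gamma$.

**A representation of $A$.** Let $m\ge2$, and let $(u_k)$ be a unit-variance Gaussian AR(1) process with coefficient $\phi$. The variables $w_k=\sum_{i\ge0}\rho^iu_{k+i}$, $1\le k\le m$, have covariance $\Omega$. Hence $A=\operatorname{Cov}(L_\rho w)$.

Since $u_k=w_k-\rho w_{k+1}$, the first entry of $L_\rho w$ is $u_1$, and its interior entries are $u_k-\rho u_{k-1}$. Its last entry is $w_m-\rho w_{m-1}=(1-\rho^2)w_m-\rho u_{m-1}$. This entry has variance one by reversibility. Its conditional mean given $u_1,\dots,u_{m-1}$ is $\kappa u_{m-1}$, where $\kappa=(\phi-\rho)/(1-\rho\phi)$. Thus $A$ is the covariance of
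$$a=\Big(u_1,\ u_2-\rho u_1,\ \dots,\ u_{m-1}-\rho u_{m-2},\ \kappa u_{m-1}+\sqrt{1-\kappa^2}\,\zeta\Big), \tag{6}$$
with $\zeta$ an independent standard normal. Setting $\phi=0$ gives $B$.

**Part 2.** Let $\lambda=\|B\|$. A leading $2\times2$ block and Gershgorin's theorem give $1+\rho\le\lambda\le(1+\rho)^2$. The inequality $\|A\|<\lambda$ is equivalent to positive definiteness of
$$\lambda\Big[u_1^2+\sum_{k=2}^{m-1}\frac{(u_k-\phi u_{k-1})^2}{1-\phi^2}+\zeta^2\Big]-\|a\|^2$$
as a form in $(u,\zeta)$. Minimizing over $\zeta$ leaves
$$\mathcal Q_\phi(u)=(\lambda-1)u_1^2+\sum_{k=2}^{m-1}\Big[\frac{\lambda(u_k-\phi u_{k-1})^2}{1-\phi^2}-(u_k-\rho u_{k-1})^2\Big]-\frac{\lambda\kappa^2}{\lambda-1+\kappa^2}u_{m-1}^2 .$$
By the choice of $\lambda$, the form $\mathcal Q_0$ is positive semidefinite.

For $0<\phi<\phi^*$ we have $|\kappa|<\rho$, and
$$\frac{\lambda\phi}{1+\phi}<\frac{(1+\rho)^2\phi^*}{1+\phi^*}=2\rho .$$
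Put $d=\lambda\phi^2/(1-\phi^2)$ and $o=\rho-\lambda\phi/(1-\phi^2)$. The last inequality implies $|o|<d+\rho$. With $\bar u_k=(-1)^k|u_k|$, expansion gives
$$\mathcal Q_\phi(u)-\mathcal Q_0(\bar u)\ge\sum_{k=2}^{m-1}\Big[d\,(|u_k|-|u_{k-1}|)^2+2(d+\rho-|o|)\,|u_ku_{k-1}|\Big]+c\,u_{m-1}^2 ,$$
where $c>0$ because $|\kappa|<\rho$. The right side is positive for $u\ne0$. Hence $\|A\|<\|B\|$.

**Part 3.** If $\phi>\phi^*$, then $\kappa>\rho$. For $m=2$, this gives $\|A\|=1+\kappa>1+\rho=\|B\|$. As $m\to\infty$, (6) gives
$$\|A\|\ge\frac{\mathbf 1^\top A\mathbf 1}{m}\longrightarrow(1-\rho)^2\,\frac{1+\phi}{1-\phi}>(1+\rho)^2\ge\|B\| . \qquad ∎$$

### A.5 Proof of Proposition 3

Take $\sigma=1$. Until Step 4, also take $\eta=0$. Let $e_{j,t}$ denote the increments. The intercept removes initial values, so we may start each walk at time $-m$.

As in [14], we reparametrize by levels and increments:
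$$\sum_{\ell=0}^{m-1}\beta_\ell\xi_{t-\ell}=\vartheta\,\xi_t+\sum_{k=0}^{m-2}\delta_ke_{t-k},\qquad \beta=(\vartheta,0,\dots,0)^\top+D\delta .$$
Here $D\delta=(\delta_0,\delta_1-\delta_0,\dots,-\delta_{m-2})^\top$, so $DD^\top=L_1$.

Let $w_j=H\xi_j$, $W=[w_1,\dots,w_p]$ and $\bar W=[w_0,W]$. Let $E$ have columns $e_j^{(k)}=(e_{j,t-k})_{t\le n}$, for $1\le j\le p$ and $0\le k\le m-2$, and put $\widetilde E=HE$. For $m=1$, all terms involving $E$ are absent.

**Step 1: Regression on levels only.** We use a discrete form of the orthonormal expansion in [12] and the resolvent method of [16]. Each $w_j$ has covariance $\Lambda$, the pseudoinverse of the Laplacian of a path on $n$ vertices. Its nonzero eigenvalues are
$$\lambda_i=\frac1{4\sin^2(\pi i/2n)}\in\Big[\frac{n^2}{\pi^2i^2},\ \frac{n^2}{4i^2}\Big],\qquad 1\le i<n .$$
With $d=p+1$,
$$S:=\frac d{n^2}\bar W^\top\bar W=\frac1d\sum_i\ell_i\,g_ig_i^\top,\qquad \ell_i=\frac{d^2\lambda_i}{n^2},$$
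for i.i.d. $g_i\sim N(0,I_d)$. Keeping the first $4d$ terms shows that $\|S^{-1}\|\le K$ with high probability.

Fix $z>0$. Put $\mathfrak s(z)=d^{-1}\operatorname{tr}(S+z)^{-1}$ and $\mathfrak s_i=d^{-1}g_i^\top(S_{-i}+z)^{-1}g_i$, where $S_{-i}$ omits the $i$th term. The Sherman–Morrison formula gives
$$1-z\,\mathfrak s(z)=\frac1d\sum_i\frac{\ell_i\mathfrak s_i}{1+\ell_i\mathfrak s_i}.$$
The variance of a Gaussian quadratic form and the rank-one trace inequality give $\mathbb E|\mathfrak s_i-\mathfrak s(z)|\le K_zd^{-1/2}$. Replacing every $\mathfrak s_i$ by $\mathfrak s(z)$ therefore costs at most
$$d^{-1}\sum_i\min\big(1,K_z\ell_id^{-1/2}\big)=O(d^{-1/4})$$
in expectation. Since $d/n\to0$, dominated convergence and monotonicity give, uniformly for $0\le x\le1/z$,
$$\frac1d\sum_i\frac{\ell_ix}{1+\ell_ix}\longrightarrow\int_0^\infty\frac{x\,du}{\pi^2u^2+x}=\frac{\sqrt x}2 .$$
So $\mathfrak s(z)$ converges to the positive root of $1-zx=\sqrt x/2$, which equals $4-32z+O(z^2)$.

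The bound on $\|S^{-1}\|$ bounds $\mathfrak s''$ on $[0,\infty)$. It follows that $d^{-1}\operatorname{tr}S^{-1}\to4$ and $d^{-1}\operatorname{tr}S^{-2}\to32$. The law of $S$ is orthogonally invariant. Given the spectrum, a diagonal entry of $S^{-k}$ thus has mean $d^{-1}\operatorname{tr}S^{-k}$ and variance $O(\|S^{-1}\|^{2k}/d)$. Hence
$$(S^{-1})_{00}\to4,\qquad (S^{-2})_{00}\to32 .$$

Let $\vartheta^\circ$ and $r^\circ$ be the coefficient and residual from regressing $w_0$ on $W$. The vector $(1,-\vartheta^\circ)$ is column $0$ of $S^{-1}$ divided by $(S^{-1})_{00}$, and $\|r^\circ\|^2=n^2/\{d(S^{-1})_{00}\}$. Therefore
$$\|\vartheta^\circ\|^2\to1,\qquad \frac{4p}{n^2}\|r^\circ\|^2\to1. \tag{7}$$

**Step 2: Levels and increments are nearly orthogonal.** Let $\Pi$ project onto the first $J=\lceil\sqrt{np}\,\rceil$ eigenvectors of $\Lambda$. For each $k$, the columns $e_j^{(k)}$ form a standard Gaussian matrix. Chevet's inequality gives
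$$\|E\|=O_p(\sqrt n),\qquad \|\Pi E\|=O_p(\sqrt J),\qquad \|(I-\Pi)\bar W\|=O_p(n/\sqrt J).$$
The smallest singular value of $\bar W$ is at least $cn/\sqrt p$ with high probability. So $\|(I-\Pi)P_{\bar W}\|=O_p(\sqrt{p/J})$, and
$$\|P_{\bar W}\widetilde E\|=\|P_{\bar W}E\|=O_p\big(\sqrt J+\sqrt{np/J}\big)=o_p(\sqrt n).$$
Equation $(**)$ for white noise gives $\|\widetilde E^\top\widetilde E/n-I\|\to0$. Consequently $\|P_{\bar W}P_{\widetilde E}\|\to0$.

It follows that $\bar W^\top M_{\widetilde E}\bar W$ lies between $(1-o_p(1))\bar W^\top\bar W$ and $\bar W^\top\bar W$ in the positive semidefinite order. Partialling out $\widetilde E$ thus changes $S^{-1}$ by $o_p(1)$ in norm. By the Frisch–Waugh–Lovell theorem, the full regression satisfies
$$\frac{4p\hat\sigma^2}{n}\to1,\qquad \|\hat\vartheta-\vartheta^\circ\|\to0,\qquad \hat\delta=(I+o_p(1))\,\delta^\circ,\quad\text{where }\delta^\circ=E^\top r^\circ/n. \tag{8}$$

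Similarly, the Gram matrix of $[W,\widetilde E]$ lies within factors $1\pm o_p(1)$ of its block diagonal. Since $n\|(W^\top W)^{-1}\|=O_p(p/n)$, the inverse of this Gram matrix, multiplied by $n$, approaches $\operatorname{diag}(0,I)$ in norm. Returning to lag coordinates proves the second limit in Condition L, with $B=DD^\top$.

**Step 3: One row of coefficients.** Let $\mathcal F$ be generated by all walks except $\xi_1$. Put $M_*=M_{[\mathbf 1,w_2,\dots,w_p]}$ and $r_*=M_*w_0$, and abbreviate $e^{(k)}=e_1^{(k)}$. Applying (7) with $p-1$ regressors shows that both $\|r_*\|^2$ and $w_1^\top M_*w_1$ equal $(1+o_p(1))n^2/(4p)$. Moreover,
$$\vartheta_1^\circ=\frac{w_1^\top r_*}{w_1^\top M_*w_1},\qquad \delta^\circ_{1k}=\frac{e^{(k)\top}r_*}{n}-\vartheta_1^\circ\,\frac{e^{(k)\top}M_*w_1}{n}. \tag{9}$$

Let $\mathcal K_k=\operatorname{Cov}(e^{(k)},\xi_1)$, whose $(t,t')$ entry is $1\{t-k\le t'\}$. Then
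$$\mathcal K_k+\mathcal K_k^\top=\mathbf 1\mathbf 1^\top+\mathcal B_k,\qquad (\mathcal B_k)_{tt'}=1\{|t-t'|\le k\},\qquad \|\mathcal B_k\|\le2m .$$
Since $M_*\mathbf 1=0$ and $I-M_*$ has rank $p$,
$$\mathbb E\big[e^{(k)\top}M_*w_1\mid\mathcal F\big]=\tfrac12\operatorname{tr}(M_*\mathcal B_k)=n/2+O(p).$$
Wick's formula bounds the conditional variance by $2\operatorname{tr}(M_*\Lambda)$. This trace is the conditional mean of $w_1^\top M_*w_1$. By the Paley–Zygmund inequality, a nonnegative Gaussian quadratic form exceeds half its mean with probability at least $1/12$. The trace is therefore $O_p(n^2/p)$, and
$$e^{(k)\top}M_*w_1/n\to1/2. \tag{10}$$

Given $\mathcal F$, the variables
$$T=\frac{4p^{3/2}}{n^2}\,w_1^\top r_*,\qquad T_k=\frac{2\sqrt p}{n}\,e^{(k)\top}r_*$$
are jointly centered Gaussian. We compute their limiting conditional covariance.

- By (7) and Lemma 1(c), $\sqrt p\,\vartheta_1^\circ\Rightarrow N(0,1)$. Since $\sqrt p\,\vartheta_1^\circ=(1+o_p(1))T$, Lemma 1(a) gives $\operatorname{Var}(T\mid\mathcal F)\to1$.
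- We have $\operatorname{Var}(T_k\mid\mathcal F)=4p\|r_*\|^2/n^2\to1$.
- Since $\mathbf 1^\top r_*=0$, we have $\operatorname{Cov}(T,T_k\mid\mathcal F)=4p^2n^{-3}\,r_*^\top\mathcal B_kr_*=O_p(p/n)$.
- The vector $\Delta r_*$ of successive differences is an $(n-1)\times p$ standard Gaussian matrix applied to a vector of norm $O_p(1)$, by (7). So $\|\Delta r_*\|=O_p(\sqrt n)=o_p(\|r_*\|)$. Also $\max_tr_{*,t}^2\le\|r_*\|^2/n+2\|r_*\|\|\Delta r_*\|$. Hence
$$\operatorname{Var}(T_k-T_{k+1}\mid\mathcal F)=\frac{4p}{n^2}\big(\|\Delta r_*\|^2+r_{*,1}^2+r_{*,n}^2\big)\to0 .$$

With $\zeta_1,\zeta_2$ independent standard normals, (9) and (10) now give
$$\sqrt p\,\big(\vartheta_1^\circ,\delta^\circ_{10},\dots,\delta^\circ_{1,m-2}\big)\Rightarrow\Big(\zeta_1,\ \frac{\zeta_2-\zeta_1}2,\ \dots,\ \frac{\zeta_2-\zeta_1}2\Big).$$
Multiplying by two and returning to lag coordinates gives $(\zeta_1+\zeta_2,0,\dots,0,\zeta_1-\zeta_2)$, or $2\zeta_1$ if $m=1$. The covariance of this vector is $A$. Lemma 1(c) and (8) yield $4U^\top U\to A$, which is the first limit in Condition L.

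**Step 4: The remainder $\eta$.** Residuals and coefficients are linear in the error, so it suffices to show that $\eta$ contributes negligibly. Its residual has norm at most $\|\eta\|=o_p(n/\sqrt p)$. By the singular-value bounds above, its level coefficients have norm $O_p(\sqrt p\,\|\eta\|/n)=o_p(1)$, whether or not $\widetilde E$ is included.

Now apply (9) with $M_*\eta$ in place of $r_*$. The first term of $\delta^\circ_{1k}$ is conditionally Gaussian with variance at most $\|\eta\|^2/n^2=o_p(1/p)$. The second is $o_p(p^{-1/2})$, by (10) and Lemma 1(c). Another application of Lemma 1(c), together with the last identity in (8), shows that the increment coefficients have norm $o_p(1)$. Both limits in Condition L are unchanged. ∎

### A.6 Proof of Proposition 4

**Part 1.** For $m=1$, $P_-=0$. For $m=2$, rotate coordinates and write
$$a=\sqrt2R\,(x,z),\qquad b=\sqrt2R\,(y,0),$$
where $R^2\sim\chi_3^2$ and $(x,y,z)$ is independently uniform on the unit sphere. The statistic is negative exactly when $y^2>1/2$. Also $\mathcal M^2=2R^2/\psi$, where
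$$\psi=\frac2{1+\sqrt{1-4x^2y^2}}\in\big[1+x^2y^2,\ 1+4x^2y^2\big].$$
Put $v=t^2/2$, and recall that $\mathbb P(R^2\ge v)\asymp\sqrt v\,e^{-v/2}$ for $v\ge1$. Since $x$ is uniform on $[-1,1]$,
$$P_-(t)\le K\sqrt v\,e^{-v/2}\,\mathbb Ee^{-vx^2/4}\le Ke^{-v/2}.$$
For large $v$, the event $\{|x|,|y|\le1/2,\ vx^2y^2\le1\}$ has probability at least $cv^{-1/2}\log v$. On it the sign is positive and $v\psi\le v+4$. Thus $P_+(t)\ge ce^{-v/2}\log v$, and the ratio tends to zero.

**A reduction for $m\ge3$.** Here $\|a\|^2$ is exponential with mean 4. For a nonnegative random variable $Y$, define
$$\Phi_+(u)=\mathbb E\,e^{-\max(Y,\,u-Y)/4},\qquad \Phi_-(u)=\mathbb E\big[(1-e^{-Y/4})\,1\{Y\ge u\}\big].$$
With $Y=\|b\|^2$, inequality (1) gives $P_+(t)\le\Phi_+(t^2)$ and $P_-(t)\ge\Phi_-(t^2)$.

Replacing $Y$ by $Y+x$, with $x\ge0$, produces functions that are at most $\Phi_+(u-x)$ and at least $\Phi_-(u-x)$, respectively. Both functions are constant for $u\le0$. So a bound $\Phi_+\le K\Phi_-$ is preserved when an independent nonnegative variable is added to $Y$.

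The variable $\|b\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $L_1$. Gamma laws are self-decomposable: for $\mu'\le\mu$, the law of $\mu\chi_1^2$ is that of $\mu'\chi_1^2$ plus an independent nonnegative variable. It therefore suffices to treat
$$Y=3\chi_1^2\quad(m=3),\qquad Y=(2+\sqrt2)\chi_1^2+2\tilde\chi_1^2\quad(m\ge4).$$
Both $\Phi_\pm$ vanish at infinity, so it is enough to bound the ratio of their derivatives. If $Y$ has density $f$, that ratio is
$$\mathcal R(u)=\frac{e^{-u/4}\int_0^{u/2}e^{x/4}f(x)\,dx}{4(1-e^{-u/4})f(u)} .$$

**Part 2.** Here $f(x)\propto x^{-1/2}e^{-x/6}$. Bounding $e^{x/12}$ by its chord gives
$$\int_0^{u/2}x^{-1/2}e^{x/12}\,dx\le\frac{\sqrt{2u}}3\big(2+e^{u/24}\big).$$
Using $u/(1-e^{-u/4})\le u+4$ and maximizing the two terms separately,
$$\mathcal R(u)\le\frac{\sqrt2}{12}(u+4)\big(2e^{-u/12}+e^{-u/24}\big)\le2\sqrt2\,\big(e^{-2/3}+e^{-5/6}\big)<3 .$$
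For the lower bound, the nonzero eigenvalues of $L_1$ are 3 and 1, so
$$P_+(0+)=\mathbb Ee^{-\|b\|^2/4}=2/\sqrt{15}>1/2. \tag{11}$$
Hence $1<\theta<3$.

**Part 3.** Put $\gamma=2+2\sqrt2$. The density of the two-term sum is
$$f(x)\propto e^{-x/4+x/(4\gamma)}\,I_0\big(x/(4\gamma)\big),$$
where $I_0(v)=\sum_k(v/2)^{2k}/k!^2$. Set $v=u/(4\gamma)$ and $w=e^{-v/2}$. Since $I_0$ is increasing and $2\gamma>9$,
$$\mathcal R(u)=\frac{\gamma e^{-v}\int_0^{v/2}e^xI_0(x)\,dx}{(1-e^{-\gamma v})\,I_0(v)}\le\frac{\gamma\,w(1-w)}{1-w^9}\cdot\frac{I_0(v/2)}{I_0(v)} .$$
Comparing coefficients, with $4^k\ge1+3k^2$, gives $I_0(v)\ge(1+3v^2/16)I_0(v/2)$. Hence $\mathcal R(u)\le\gamma/\Psi(v)$, where
$$\Psi(v)=\Big(1+\frac{3v^2}{16}\Big)\sum_{k=-1}^7e^{-kv/2}.$$

For $v\ge2$, $\Psi(v)\ge1.75(e+1)>\gamma$. On $[0,2]$, both factors are log-convex. At $v=0.9$ they equal $1.1518\ldots$ and $4.2525\ldots$, and their logarithmic derivatives are $0.2930\ldots$ and $-0.3000\ldots$. Thus $\Psi(0.9)>4.89$ and $|(\log\Psi)'(0.9)|<0.01$. The tangent-line bound gives
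$$\Psi(v)>4.89\,e^{-0.011}>4.83>\gamma\qquad(0\le v\le2).$$
So $\mathcal R\le1$, and $\theta\le1$. ∎

### A.7 Proof of Theorem 3

For $m\ge3$, we have $\|B\|=2+2\cos(\pi/m)>2=\|A\|$. Theorem 1 and Propositions 3 and 4 give parts 1 and 3 and the first two claims of part 2. The statement about partial-$F$ BH follows from $\mathbf 1^\top A\mathbf 1=4>0=\mathbf 1^\top B\mathbf 1$.

For part 4, equations (3) and (4) and a union bound give a constant $K'=K'(m,c_0)$ such that, with high probability,
$$\max_j\ \omega_n\max\big(\|\hat\beta_j-\beta_j\|,\|b_j\|\big)\le K'\sqrt{\log p}.$$
By (1), every negative $\omega_nM_j$ then has magnitude at most $\sqrt2K'\sqrt{\log p}$. If $K\ge2K'$, every relevant feature has $\omega_nM_j\ge3K'\sqrt{\log p}$. That threshold is feasible because $qs\ge1$.

It remains to prove the last claim of part 2. By (11), the limiting fractions of positive and negative nulls are $\pi_+=2/\sqrt{15}$ and $\pi_-=1-\pi_+$, and $0.9<\pi_-/\pi_+<1$. Choose $q'\in(q\pi_-/\pi_+,\,q)$. Take signals as strong as in part 4, with
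$$s/p_0\to\pi_-/q'-\pi_+>0 .$$
By (5), the ratio $(1+\#\{j:M_j<0\})/\#\{j:M_j>0\}$ converges to $q'<q$. All positive statistics are therefore selected with high probability, and
$$\mathrm{FDP}\to q'\pi_+/\pi_->q . \qquad ∎$$
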